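\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\renewcommand{\phi}{\varphi}
\newcommand{\tlae}{\mathsf{TLAE}}
\newcommand{\done}{\mathsf{done}}
\newcommand{\ex}{\mathfrak{e}^{\alpha}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ach}{\mathit{ach}}
\newcommand{\fail}{\mathit{fail}}

\begin{document}

\title{Acting on instrumentality judgments:\\ no-regret choice from counts of surprises}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Van Berkel, Lyon and Pascucci assess an instrument by two counts: its achievements, and those of its failures that went against the agent's expectations. We ask whether such counts, which omit the order of events and many of the events themselves, are enough to act on. We fix a purpose and assume that $N\geq 2$ complete actions are always available, and that the agent can randomise her action and her expectation unseen by nature. Nature is otherwise arbitrary. We give a rule that consults only how often each action has surprised the agent, in either direction. It has no parameter, no clock and no other memory. In expectation it falls short of any fixed action, assessed along the actual history, by at most $8\sqrt{N\min\{L,G\}}+73N$ successes. Here $L$ and $G$ are the expected numbers of moments at which that action would have failed and succeeded. In terms of $N$ and $L$ this is optimal up to a constant factor among agents who observe only their own actions and outcomes, even with perfect recall. By contrast, for an atomic purpose, an agent who relies on the counts for the purpose and its negation but never expects either outcome has worst-case regret linear in time.
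\end{abstract}

\noindent\textit{Keywords}: Action logic $\cdot$ Adversarial bandits $\cdot$ Expectations $\cdot$ Induction $\cdot$ Instrumentality $\cdot$ Von Wright

\section{Introduction}\label{sec:intro}

We judge means in order to choose among them. Building on von Wright \cite{Wri63}, van Berkel, Lyon and Pascucci \cite{BLP} have analysed how such judgments arise from experience. In their Temporal Logic of Actions and Expectations ($\tlae$), the record of an action consists of two numbers. The first counts the occasions on which the action was performed and guaranteed the purpose. The second counts the occasions on which it was performed and failed \textit{although the agent had expected it to work}. Instruments are graded as better, best, good or poor by means of these numbers, which we call \textit{tallies}.

That analysis does not say how an agent fares if she acts on her tallies. Take the following situation:
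\begin{quote}
Every morning I have one attempt at starting an old generator. I may pull the choke or not, and prime the pump or not. What works depends on the weather, on the fuel, and on what I did to the machine on earlier days. I keep no diary. I only know my tallies.
\end{quote}
My record is incomplete in three ways. It does not tell me in which order things happened. It is biased by my own choices, since I may have tried the choke mostly on cold days. And it is filtered by my expectations, since a failure that I saw coming is not counted against the action. This suggests two questions:
\begin{itemize}
\item[(q1)] \textit{Can an agent who acts on her tallies alone do about as well as the best instrument, however the world behaves?}
\item[(q2)] \textit{Do her expectations contribute anything to this?}
\end{itemize}
To our knowledge, neither question has been raised before. We answer both in the affirmative.

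\paragraph{Three Criteria.}
We ask three things of an answer to q1. First (I), what the agent does and what she expects must be determined, up to a fresh random draw, by her present tallies for the purpose and its negation. She may not consult the date, the order of her experiences, or the probabilities with which she chose earlier. Second (II), the guarantee must not presuppose that nature is uniform. Third (III), she should lose at most a constant factor, in the worst case, against an agent who remembers all her actions and their outcomes.

\paragraph{Contributions.}
We assume throughout that the same $N\geq2$ complete actions are available at every moment, and that nature cannot foresee the agent's next random draw. Her \textit{regret} against an action $c$ is the number of moments of the actual history at which $c$ would have succeeded, less the number at which she did succeed.

Our main result (Theorem~\ref{thm:main}) is a rule that meets all three criteria. It uses only the $2N$ tallies that count unexpected failures and unexpected successes. At every time, its expected regret against any $c$ is at most
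\[
4\sqrt{2N\,\E S}+4N\qquad\text{and at most}\qquad 8\sqrt{N\min\{L,G\}}+73N,
\]
where $S$ is the number of surprises so far, and $L$ and $G$ are the expected numbers of moments at which $c$ would have failed and succeeded. Standard lower bounds show that no agent who observes only her own actions and outcomes can improve on the order $\sqrt{NL}+N$ (Proposition~\ref{prop:optimal}).

We also study an agent who simply expects the last outcome to repeat. With a suitable rule, which has one parameter, her regret is bounded with high probability, for all times and all actions at once (Theorem~\ref{thm:hume}). Finally, suppose that an agent meets criterion I but never expects either outcome, and that her purpose is a propositional variable. Then for each $T\geq 12$ some world gives her expected regret at least $\frac15\lfloor T/12\rfloor$ after $T$ steps (Theorem~\ref{thm:neutral}).

\paragraph{Outline.}
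Section~\ref{sec:background} discusses earlier work and explains the idea behind our rules. Section~\ref{sec:setting} makes criteria I and II precise in the semantics of $\tlae$. Section~\ref{sec:rules} presents the two rules and answers q1. Section~\ref{sec:limits} deals with criterion III and with q2. Section~\ref{sec:closing} concludes.

\section{Induction, Regret and Surprise}\label{sec:background}

\subsection{Guarantees without Uniformity}

Following von Wright \cite{Wri57}, the authors of \cite{BLP} separate generalising about the past from projecting the generalisation onto the future. They treat the projection as a defeasible expectation. No rule can promise that such expectations come true, since tomorrow every action may fail. A rule can, however, promise to do almost as well as its competitors. This standard goes back to Hannan \cite{Han57}, and Schurz \cite{Sch19} has made it the basis of a reply to Hume.

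The standard cannot be met deterministically. If the world lets exactly the agent's next action fail, she never succeeds, while some action succeeds at a fraction $1-1/N$ of the moments. This familiar argument applies to an agent who always performs a best instrument in the sense of \cite{BLP} and settles the remaining choices deterministically. We therefore admit random choice.

\subsection{Earlier Work}\label{sub:earlier}

For an agent with unrestricted memory, ours is the \textit{adversarial bandit problem} of Auer et al.\ \cite{ACFS02}. Audibert and Bubeck \cite{AB10} attained the optimal regret $O(\sqrt{NT})$ in $T$ steps, and $O(\sqrt{NG})$ when the gain $G$ of the best action is known. Bounds in terms of the loss $L$ of the best action begin with Allenberg et al.\ \cite{AAGO06}. These and later bounds \cite{LST18,PL19} exceed the lower bound of order $\sqrt{NL}$ \cite{GL16} by logarithmic factors. Zhang \cite{Zha26} recently obtained the leading term $O(\sqrt{NL})$ without knowledge of $L$ or $T$, together with logarithmic regret in stochastic environments.

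The leading term $\sqrt{NL}$ of our bound is thus not new by itself. Our bound has no logarithm in its additive term either, and it covers small gains and small losses at once. We know of no earlier statement of it in this form. The main novelty, however, is that it is attained under criterion I. The standard algorithms divide each observation by the probability with which the action was chosen at the time. Zimmert and Marinov \cite{ZM24} avoid this division, but still carry a vector of real probabilities that depends on the order of the observations. Neither kind of information is contained in the tallies.

Several of our ingredients are old. That learning is driven by surprise is the principle of Rescorla and Wagner \cite{RW72}. Choice in proportion to accumulated rewards is the model of Erev and Roth \cite{ER98}, analysed in \cite{Beg05}. Rewards are compared with a baseline or a moving aspiration level in \cite{Wil92,BS00}, and with the last observed outcome in \cite{BLLW19}. The quadratic weights and the potential function in Section~\ref{sub:main} are discrete counterparts of those arising from the Tsallis entropy \cite{AB10,ZS21}.

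\subsection{What Expectations Are For}\label{sub:idea}

Call the number of unexpected successes of an action, less the number of its unexpected failures, its \textit{balance}. Write $1$ for success and $0$ for failure. Suppose that the agent expects the outcome $b$, and tries with probability $p_a$ an action $a$ whose outcome would be $g_a$. On average the balance of $a$ then moves by $p_a(g_a-b)$. A function of the balance with slope $1/p_a$ moves by about $g_a-b$, however rarely $a$ is tried. Such a function corrects for the agent's selective sampling.

For this function to exist, $p_a$ should depend on the balance of $a$ alone. But probabilities must sum to one, so the total weight of the actions has to stay nearly constant. Expectations can secure this. While the agent expects success, balances can only fall. While she expects failure, they can only rise. By choosing what to expect, she keeps the total weight in place.

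\section{Acting on Tallies in $\tlae$}\label{sec:setting}

\subsection{Models and Tallies}

We recall the part of \cite{BLP} that we need, which is purely semantic. A $\tlae$-model is a disjoint union of rooted trees of moments, in which every moment has a finite past. The operator $\Box$ ranges over immediate successors, and $\blacklozenge\psi$ says that there is an immediate predecessor and it satisfies $\psi$. At most one successor of a moment is marked as actual. Actions that different agents can perform separately can be performed jointly. The constant $\ex$ holds at the moments that agree with the expectations of agent $\alpha$. A moment with an expected successor must also have an unexpected one; this is condition p(A6).

We fix an agent $\alpha$ and atomic action types $\delta_1,\dots,\delta_n$, where $n\geq1$. A \textit{complete action} specifies for each $\delta_i$ whether it is performed. Let $\A$ be the set of complete actions and $N=|\A|=2^n$. We identify each action type $\Delta$ with a subset of $\A$, and $a$ with $\{a\}$. The formula $\done(\Delta)$, written $t(\Delta^\alpha)$ in \cite{BLP}, says that $\alpha$ has just performed $\Delta$. At each moment, $\done(a)$ holds for exactly one $a\in\A$. The modalities `would' and `expected would' are
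\[
[\Delta]\psi:=\Box(\done(\Delta)\to\psi),\qquad
[\Delta]_{ex}\psi:=\Box((\done(\Delta)\wedge\ex)\to\psi).
\]

\begin{definition}[Tallies]\label{def:tallies}
For a moment $w$, a formula $\psi$ and $\Delta\subseteq\A$, let
\begin{align*}
\ach^w(\psi,\Delta)&:=|\{i\geq0 : w\models\blacklozenge^i(\done(\Delta)\wedge\blacklozenge[\Delta]\psi)\}|,\\
\fail^w(\psi,\Delta)&:=|\{i\geq0 : w\models\blacklozenge^i(\done(\Delta)\wedge\neg\psi\wedge\blacklozenge[\Delta]_{ex}\psi)\}|.
\end{align*}
\end{definition}

These are the cardinalities of the sets (d20) and (d21) of \cite{BLP}. There they are applied to actions that already qualify as instruments. We use them for all actions.

\subsection{Arenas, Rules and Regret}

Fix a purpose $\phi$ that contains neither $\ex$ nor the operator for the actual future. The truth of $\phi$ at a given moment then does not depend on what $\alpha$ expects, or on which branch becomes actual.

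\begin{definition}[Arena]
An \emph{arena} is a $\tlae$-model consisting of one tree, with root $w_0$, together with the following data for each moment $w$:
\begin{itemize}
\item[--] for each $a\in\A$, a successor $\nu(w,a)$ of $w$ that satisfies $\done(a)$;
\item[--] a further successor of $w$, distinct from these, called the \emph{spare}.
\end{itemize}
\end{definition}

The function $\nu$ says what nature and the other agents would make of each action. It is arbitrary, and through $w$ it may depend on all earlier actions. This is criterion II. The spare serves only to satisfy p(A6).\footnote{Spares can always be supplied by replacing, recursively, each successor by two copies. This does not affect the truth of $\phi$.}

\begin{definition}[Rule, Play]\label{def:rule}
The \emph{profile} at $w$ is the list of the numbers $\ach^w(\psi,\Delta)$ and $\fail^w(\psi,\Delta)$, for $\psi\in\{\phi,\neg\phi\}$ and $\Delta\subseteq\A$. A \emph{rule} assigns to each profile a probability distribution on pairs $(a,\sigma)$, where $a\in\A$ and $\sigma\in\{+,-,0\}$ is a \emph{stance}. The \emph{play} of a rule in an arena proceeds in steps $t=0,1,2,\dots$ as follows:
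\begin{itemize}
\item[(i)] The pair $(a_t,\sigma_t)$ is drawn from the distribution assigned to the profile at $w_t$.
\item[(ii)] The constant $\ex$ is made true at exactly those non-spare successors of $w_t$ that satisfy $\phi$ (if $\sigma_t=+$), $\neg\phi$ (if $\sigma_t=-$), or $\top$ (if $\sigma_t=0$).
\item[(iii)] The moment $w_{t+1}:=\nu(w_t,a_t)$ becomes the actual successor of $w_t$.
\end{itemize}
\end{definition}

This is criterion I. The three stances are those of expecting success, expecting failure, and expecting neither. We let $\ex$ be false at all remaining moments and mark no other moment as actual. Each play then determines a $\tlae$-model, in which the profile at $w_t$ depends only on the steps before $t$. It suffices to define a rule on the profiles that can arise in its plays.

\begin{definition}[Regret]
Let $g_t(a)$ be $1$ if $\nu(w_t,a)\models\phi$ and $0$ otherwise. The \emph{outcome} of step $t$ is $r_t:=g_t(a_t)$. For $c\in\A$, let
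\[
G_T(c):=\sum_{t<T}g_t(c),\qquad L_T(c):=T-G_T(c),\qquad R_T(c):=G_T(c)-\sum_{t<T}r_t.
\]
\end{definition}

If $c\in\Delta$ and $w_t\models[\Delta]\phi$, then $g_t(c)=1$. A bound on the regrets $R_T(c)$ therefore also compares the agent with every non-empty action type $\Delta$, credited with each moment at which it would have guaranteed $\phi$. The comparison is made along the actual history. No agent can compete in general with the history that would have resulted had she always acted otherwise \cite{ADT12}.

Let $\F_t$ comprise everything that is settled before the draw at step $t$, including $g_t$. Our rules use only the tallies
\[
D_a:=\fail(\phi,a),\qquad U_a:=\fail(\neg\phi,a)\qquad(a\in\A),
\]
which count the \textit{disappointments} and the \textit{unexpected successes} of $a$. Their sums over $\A$ are $D$ and $U$, and $S:=D+U$ is the number of \textit{surprises}. When a quantity is computed from the profile, a subscript $t$ indicates its value at $w_t$.

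\begin{lemma}\label{lem:surprise}
In step $t$, if $\sigma_t=+$ and $r_t=0$, then $D_{a_t}$ increases by one. If $\sigma_t=-$ and $r_t=1$, then $U_{a_t}$ increases by one. There is no other change in the $D_a$ and $U_a$. If $\sigma_t=0$, no failure tally in the profile changes.
\end{lemma}

\begin{proof}
The tally $\fail(\psi,\Delta)$ increases, by one, exactly when $w_{t+1}\models\done(\Delta)\wedge\neg\psi$ and $w_t\models[\Delta]_{ex}\psi$. These conditions are incompatible if $w_{t+1}\models\ex$. Since $w_{t+1}$ is not the spare, it is unexpected only in the two cases listed. In the first, every expected successor satisfies $\phi$ and $w_{t+1}$ does not. So the conditions hold for $\psi=\phi$ exactly when $a_t\in\Delta$, and they fail for $\psi=\neg\phi$. The second case is symmetric.
\end{proof}

\section{Two Rules for Learning from Surprise}\label{sec:rules}

\subsection{Projecting the Last Outcome}

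We begin with the simplest way of projecting the past onto the future.

\begin{definition}[Projective Rule]
Fix an integer $K\geq2$. Let $x_a:=K+U_a-D_a$ and $b:=U-D$.
\begin{itemize}
\item[--] If $b=0$, choose $(a,-)$ with probability $(x_a+1)/Z_0$, where $Z_0:=N(K+1)$.
\item[--] If $b=1$, choose $(a,+)$ with probability $(x_a-1)/Z_1$, where $Z_1:=N(K-1)+1$.
\end{itemize}
\end{definition}

We have $b_0=0$, and Lemma~\ref{lem:surprise} gives $b_{t+1}=r_t$ by induction. So the agent always expects her last outcome to repeat. The weight $x_a$ can fall only after $(a,+)$ is drawn, which is impossible when $x_a=1$. Hence $x_a\geq1$ throughout. Since $\sum_a x_a=NK+b$, the probabilities sum to one.

\begin{theorem}\label{thm:hume}
Let $0<\varepsilon<1$. In every arena, with probability at least $1-\varepsilon$, the projective rule satisfies
\[
R_T(c)\leq N(K+1)\ln\frac{N^2}{\varepsilon}+\frac{2L_T(c)}{K-1}\qquad\text{for all $T$ and all $c\in\A$.}
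\]
In particular, $\limsup_{T}\max_c R_T(c)/T\leq 2/(K-1)$ almost surely.
\end{theorem}

\begin{proof}
Fix $c$, and let
\[
A_T:=\sum_{t<T}(1-b_t)g_t(c),\qquad B_T:=\sum_{t<T}b_t(1-g_t(c)).
\]
Then $A_T-B_T=\sum_{t<T}(g_t(c)-b_t)=R_T(c)+b_T\geq R_T(c)$, and $B_T\leq L_T(c)$.

Condition on $\F_t$. If $b_t=0$, then $1/x_c$ is multiplied by $x_c/(x_c+1)$ with probability $g_t(c)(x_c+1)/Z_0$, and is otherwise unchanged. The expected factor is $1-g_t(c)/Z_0$. If $b_t=1$ and $x_c>1$, it is multiplied by $x_c/(x_c-1)$ with probability $(1-g_t(c))(x_c-1)/Z_1$. The expected factor is $1+(1-g_t(c))/Z_1$. If $b_t=1$ and $x_c=1$, the factor is $1$. Since $1+z\leq e^z$, the process
\[
Y_t:=\frac{K}{x_{c,t}}\exp\Big(\frac{A_t}{Z_0}-\frac{B_t}{Z_1}\Big)
\]
is a non-negative supermartingale with $Y_0=1$. By Ville's maximal inequality, it ever reaches $N/\varepsilon$ with probability at most $\varepsilon/N$.

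Now $x_c\leq NK+1-(N-1)\leq NK$. So with probability at least $1-\varepsilon$ we have $A_T/Z_0-B_T/Z_1\leq\ln(N^2/\varepsilon)$ for all $T$ and $c$. In that event,
\[
R_T(c)\leq A_T-B_T\leq Z_0\ln\frac{N^2}{\varepsilon}+\frac{Z_0-Z_1}{Z_1}B_T,
\]
and $(Z_0-Z_1)/Z_1=(2N-1)/(N(K-1)+1)\leq2/(K-1)$. The last claim follows from $L_T(c)\leq T$ by letting $\varepsilon$ tend to $0$.
\end{proof}

If a bound $L$ on the failures of the best action is known, a suitable $K$ gives regret $O(\sqrt{NL\ln(N/\varepsilon)}+N\ln(N/\varepsilon))$. High-probability bounds of this kind were obtained in \cite{LST18} by importance weighting. For expected regret, we now remove both the parameter and the logarithms.

\subsection{The Balanced Rule}\label{sub:main}

\begin{definition}[Balanced Rule]\label{def:balanced}
From the tallies compute
\[
K:=2+\Big\lfloor\sqrt{2S/N}\Big\rfloor,\qquad M:=NK(K+1),\qquad x_a:=K+U_a-D_a.
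\]
For each $a\in\A$, put into an urn $x_a(x_a-1)$ \emph{positive} tickets marked $(a,+)$ and $x_a(x_a+1)$ \emph{negative} tickets marked $(a,-)$.
\begin{itemize}
\item[(i)] If there are at least $M$ positive tickets, discard the negative ones.
\item[(ii)] If there are at most $M$ negative tickets, discard the positive ones.
\item[(iii)] If neither condition holds, keep all tickets.
\end{itemize}
Then draw one of the remaining tickets uniformly at random.
\end{definition}

Both conditions refer to the full urn. With $X:=\sum_a x_a$ and $Q:=\sum_a x_a^2$, it contains
\[
Z_+:=Q-X\quad\text{positive and}\qquad Z_-:=Q+X\quad\text{negative tickets.}
\]
We regard a step as having two stages. In the \textit{first stage}, $x_{a_t}$ changes according to Lemma~\ref{lem:surprise} while $K$ is held fixed. In the \textit{second stage}, $K$ is raised to its new value one unit at a time, and each unit adds $1$ to every $x_a$.

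\begin{lemma}\label{lem:invariants}
In every play of the balanced rule:
\begin{itemize}
\item[(a)] $x_a\geq1$ after each stage, exactly one of (i)--(iii) applies, and some ticket remains;
\item[(b)] $X\leq N(K+1)$;
\item[(c)] in case (iii), $Z_+>(K-1)X$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Initially $x_a=2$. It can fall, by one, only if a ticket $(a,+)$ is drawn, and there is none when $x_a=1$. Thus $X>0$ and $Z_+<Z_-$, so (i) and (ii) exclude each other. In case (i) at least $M$ tickets remain, and otherwise at least $Z_-$.

(b) Initially $X=NK$. Each unit of the second stage adds $N$ to both sides. In the first stage, $X$ can rise only in cases (ii) and (iii), and there $Q-X<M$. By Cauchy--Schwarz, $Q\geq X^2/N$. Hence $\frac XN(\frac XN-1)<K(K+1)$, so $X<N(K+1)$. As $X$ is an integer, the claim survives an increase by one.

(c) Let $\rho:=Q/X$. Cauchy--Schwarz gives $X\leq N\rho$. In case (iii),
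\[
NK(K+1)<Q+X=X(\rho+1)\leq N\rho(\rho+1).
\]
So $\rho>K$, and $Z_+=(\rho-1)X>(K-1)X$.
\end{proof}

The next lemma is the exact form of the argument of Section~\ref{sub:idea}. It shows that regret which is not paid for by a fall in potential can be charged to surprises.

\begin{lemma}\label{lem:drift}
Fix $c\in\A$ and let $V:=M/x_c+X-2NK$. Under the balanced rule,
\[
\E\big[g_t(c)-r_t+V_{t+1}-V_t\mid\F_t\big]\leq\frac{2}{K_t-1}\,\E\big[S_{t+1}-S_t\mid\F_t\big].
\]
\end{lemma}

\begin{proof}
We first show that the second stage never increases $V$. Raising $K$ by one changes $X-2NK$ by $-N$. It changes $M/x_c$ by
\[
\frac{N(K+1)(K+2)}{x_c+1}-\frac{NK(K+1)}{x_c}
=N-N\,\frac{(x_c-K)(x_c-K-1)}{x_c(x_c+1)}.
\]
This is at most $N$, because a product of two consecutive integers is non-negative.

For the first stage, condition on $\F_t$ and write $g_a$ for $g_t(a)$. Define the \textit{cost} of a ticket $(a,\sigma)$ as $g_c-g_a$ plus the change that the first stage makes to $V$ if this ticket is drawn. Call the ticket \textit{surprising} if drawing it increases $S$. Since the draw is uniform, it suffices to show that the total cost of the remaining tickets is at most $2/(K-1)$ times the number of surprising tickets among them.

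A ticket $(a,+)$ changes $X$ by $g_a-1$. Its cost is therefore $g_c-1$, plus
\[
(1-g_c)\,\frac{M}{x_c(x_c-1)}\qquad\text{if }a=c.
\]
There are $x_c(x_c-1)$ tickets $(c,+)$. So the positive tickets have total cost at most
\begin{equation}\label{eq:plus}
(1-g_c)(M-Z_+).
\end{equation}
This includes the case $x_c=1$, in which the additional non-negative term is absent.

A ticket $(a,-)$ changes $X$ by $g_a$. Its cost is therefore $g_c$, minus
\[
g_c\,\frac{M}{x_c(x_c+1)}\qquad\text{if }a=c.
\]
There are $x_c(x_c+1)>0$ tickets $(c,-)$. So the negative tickets have total cost
\begin{equation}\label{eq:minus}
g_c(Z_--M).
\end{equation}

In case (i) only the positive tickets remain, and (\ref{eq:plus}) is at most $0$. In case (ii) only the negative tickets remain, and (\ref{eq:minus}) is at most $0$. In case (iii) we have $Z_+<M<Z_-$, so the sum of (\ref{eq:plus}) and (\ref{eq:minus}) is at most $Z_--Z_+=2X$. Moreover, for each $a$, either all tickets $(a,+)$ are surprising (if $g_a=0$) or all tickets $(a,-)$ are (if $g_a=1$). So there are at least $\sum_a x_a(x_a-1)=Z_+$ surprising tickets. By Lemma~\ref{lem:invariants}(c), $2X<2Z_+/(K-1)$.
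\end{proof}

\begin{theorem}[Surprises Suffice]\label{thm:main}
In every arena, for every $T\geq0$ and every $c\in\A$, the balanced rule satisfies
\begin{align}
\E R_T(c)&\leq4\sqrt{2N\,\E S_T}+4N\ \leq\ 4\sqrt{2NT}+4N,\label{eq:surprise}\\
\E R_T(c)&\leq8\sqrt{N\min\{\E L_T(c),\,\E G_T(c)\}}+73N.\label{eq:first}
\end{align}
\end{theorem}

\begin{proof}
For fixed $T$, all quantities involved are bounded. Write $K(s):=2+\lfloor\sqrt{2s/N}\rfloor$. Since $S$ increases by at most one per step, summing Lemma~\ref{lem:drift} over $t<T$ gives
\[
\E R_T(c)\leq V_0-\E V_T+\E\sum_{s<S_T}\frac{2}{K(s)-1}.
\]
We have $V_0=N$ and $V_T\geq N-2NK_T$. Hence
\[
V_0-V_T\leq2NK_T\leq4N+2\sqrt{2NS_T}.
\]
The integer $N(K(s)-1)^2$ exceeds $2s$. Using the concavity of the square root, we get
\[
\frac1{K(s)-1}\leq\frac{\sqrt N}{\sqrt{2s+1}}\leq\frac{2\sqrt N}{\sqrt{2s+2}+\sqrt{2s}}=\sqrt N\big(\sqrt{2s+2}-\sqrt{2s}\big).
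\]
So the sum over $s<S_T$ is at most $2\sqrt{2NS_T}$. Jensen's inequality and $S_T\leq T$ now give (\ref{eq:surprise}).

For (\ref{eq:first}), write $R$, $L$, $G$ and $\bar S$ for the expectations of $R_T(c)$, $L_T(c)$, $G_T(c)$ and $S_T$. We may assume $R>4N$. Since $U-D=X-NK$, Lemma~\ref{lem:invariants} yields $-N(K-1)\leq U-D\leq N$. Therefore
\[
S\leq2D+N\qquad\text{and}\qquad S\leq2U+N(K-1)\leq 2U+N+\sqrt{2NS}.
\]

Each disappointment is a step with $r_t=0$, and there are $L_T(c)+R_T(c)$ such steps. So $\bar S\leq2L+2R+N$, and (\ref{eq:surprise}) gives $(R-4N)^2\leq32N(2L+2R+N)$. This rearranges to
\[
(R-36N)^2\leq64NL+1312N^2.
\]
As $1312<37^2$, we obtain $R\leq8\sqrt{NL}+73N$.

Each unexpected success is a step with $r_t=1$, and the expected number of these is $G-R\leq G$. By Jensen's inequality, $\bar S\leq2G+N+\sqrt{2N\bar S}$. That is,
\[
\Big(\sqrt{\bar S}-\sqrt{N/2}\Big)^2\leq2G+\tfrac32N.
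\]
Hence $\sqrt{\bar S}\leq\sqrt{2G}+2\sqrt N$, and (\ref{eq:surprise}) gives $R\leq8\sqrt{NG}+16N$.
\end{proof}

Apart from Lemma~\ref{lem:surprise}, the proof uses only that $g_t\in\{0,1\}^N$ is settled before the draw at step $t$. It therefore applies to the bandit problem in its usual form.

\begin{corollary}
Let $N\geq 2$ be any integer. Suppose that an adversary who sees the past chooses losses $\ell_t\in[0,1]^N$, and that the learner observes only $\ell_t(a_t)$. There is an algorithm that stores only $2N$ counters, needs no information other than $N$, and satisfies
\[
\E\sum_{t<T}\ell_t(a_t)-L\leq8\sqrt{N\min\{L,T-L\}}+73N
\]
for all $T$ and $c$, where $L:=\E\sum_{t<T}\ell_t(c)$.
\end{corollary}

\begin{proof}
Let $\xi_t$ be a fresh uniform sample from $[0,1]$, and put $g_t(a):=1$ if $\xi_t\geq\ell_t(a)$ and $g_t(a):=0$ otherwise. The learner can compute $r_t$, so she can run the balanced rule, updating her counters as in Lemma~\ref{lem:surprise}. Since $\xi_t$ is independent of the past and of $(\ell_t,a_t)$, we may include it in $\F_t$. We then have $\E g_t(c)=1-\E\ell_t(c)$ and $\E r_t=1-\E\ell_t(a_t)$. Now apply (\ref{eq:first}).
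\end{proof}

\section{Optimality and the Need for Expectations}\label{sec:limits}

In this section $\phi$ is a propositional variable, so that we are free to decide where it holds. In the arenas below, the constants of all agents other than $\alpha$ are false everywhere. Independence of agents then holds trivially.

\subsection{Comparison with Perfect Recall}

A \textit{strategy with perfect recall} is any randomised procedure that makes the choice at step $t$ on the basis of its own earlier choices and the outcomes $r_0,\dots,r_{t-1}$. By Lemma~\ref{lem:surprise}, both of our rules are special cases.\footnote{Not every rule is, since the tallies of a disjunction can carry information about a disjunct that was not performed. Proposition~\ref{prop:optimal} makes no claim about rules that exploit this. Theorem~\ref{thm:neutral} does cover them.} We use the following result of Auer et al.\ \cite[Theorem~5.1 and its proof]{ACFS02}. For every such strategy and every horizon $m$, there is a fixed table of values $g_t(a)\in\{0,1\}$ on which
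\[
\max_c\E R_m(c)\geq\tfrac1{20}\min\{\sqrt{Nm},\,m\}.
\]
The next proposition is a standard consequence (cf.\ \cite{GL16}).

\begin{proposition}\label{prop:optimal}
Let $T\geq N$ and $0\leq L\leq T$ be integers. For every strategy with perfect recall, which may depend on $T$ and $L$, there are an arena and $c\in\A$ such that $L_T(c)\leq L$ in every play and $\E R_T(c)\geq(\sqrt{NL}+N)/40$.
\end{proposition}

\begin{proof}
Every table of zeros and ones is realised by an arena. If $L\geq N$, use the table above for $m=L$ and let all actions succeed afterwards. The expected regret against some $c$ is at least $\sqrt{NL}/20\geq(\sqrt{NL}+N)/40$.

If $L<N$, choose $c$ uniformly at random, and let it always succeed while all other actions always fail. The first $j$ attempts all fail with probability at least $1-j/N$. So for some $c$ the expected regret is at least
\[
\sum_{j=1}^{N-1}\Big(1-\frac jN\Big)=\frac{N-1}2\geq\frac{\sqrt{NL}+N}{8}.\qedhere
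\]
\end{proof}

Together with (\ref{eq:first}), this shows that the balanced rule meets criterion III, for all such $T$ and $L$ at once.

\subsection{Agents without Expectations}

Call a rule \textit{neutral} if it always takes the stance $0$. A neutral agent still has all her achievement tallies, and she may use them in any way.

\begin{theorem}[Achievements Do Not Suffice]\label{thm:neutral}
Let $\phi$ be a propositional variable and let $T\geq12$. For every neutral rule, which may depend on $T$, there are an arena and $c\in\A$ with
\[
\E R_T(c)\geq\tfrac15\lfloor T/12\rfloor.
\]
In this arena, $g_t(c)=1$ only when $w_t\models[c]\phi$.
\end{theorem}

\begin{proof}
Fix distinct $c_1,c_2\in\A$. We consider arenas in which, at each moment, one of these two is \textit{favoured}. The favoured action has a single successor, which satisfies $\phi$. Every other complete action has one successor satisfying $\phi$ and one satisfying $\neg\phi$, and $\nu$ selects the latter. One of the unselected successors is the spare.

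By Lemma~\ref{lem:surprise}, all failure tallies remain zero. No non-empty action type ever guarantees $\neg\phi$, and the only one that guarantees $\phi$ is the favoured complete action. So the profile is determined, in the same way in all these arenas, by the numbers $i$ and $j$ of successes of $c_1$ and $c_2$. Let $u_{ij}$ and $v_{ij}$ be the probabilities with which the rule then chooses $c_1$ and $c_2$. We have $u_{ij}+v_{ij}\leq1$.

Let $h(u):=(1-u)+(1-u)^2$. If $Y$ is the number of failures before the first success in independent trials with success probability $u$, then $h(u)=\E\min\{Y,2\}$. Here $Y=\infty$ if $u=0$. Since $h$ is convex and decreasing on $[0,1]$, we have $h(u_{ij})+h(v_{ij})\geq2h(\frac12)=\frac32$. With $m:=\lfloor T/12\rfloor$, it follows that
\[
\sum_{j<m}\Big(\sum_{i<m}h(u_{ij})-j\Big)+\sum_{i<m}\Big(\sum_{j<m}h(v_{ij})-i\Big)\geq\frac32m^2-m(m-1)\geq\frac{m^2}2.
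\]
One of the $2m$ bracketed terms is thus at least $m/4$. Exchanging $c_1$ and $c_2$ if necessary, we find $j<m$ such that
\[
H:=\sum_{i<m}h(u_{ij})\geq j+\frac m4.
\]
Note that $H\leq2m$.

The first arena always favours $c_2$. Let $\theta$ be the probability that the agent has fewer than $j$ successes in its first $T-3m$ steps. In this arena $R_T(c_2)$ is the number of her failures. It is never negative, and in the event just described it is at least $T-4m\geq8m$. If $\theta\geq1/40$, then $\E R_T(c_2)\geq m/5$, and we are done.

Suppose that $\theta<1/40$. The second arena favours $c_2$ until $c_2$ has succeeded $j$ times, and favours $c_1$ from then on. Here $R_T(c_1)$ is at least the number of failures after the switch, less $j$. With probability $1-\theta$, the switch occurs while at least $3m$ steps remain.

Condition on any history up to such a switch. The agent's subsequent outcomes can be generated from independent waiting times $Y_0,Y_1,\dots$, where $Y_i$ is the number of failures before a success in trials with success probability $u_{ij}$. Consider the next $3m$ steps. If they contain $m$ successes, they contain at least $\sum_{i<m}Y_i$ failures. If not, they contain more than $2m$ failures. In both cases they contain at least $\sum_{i<m}\min\{Y_i,2\}$ failures, and this sum has expectation $H$. Hence
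\[
\E R_T(c_1)\geq(1-\theta)H-j\geq\frac m4-2m\theta\geq\frac m5.\qedhere
\]
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:neutral} concern agents with access to the same profile. For fixed $N$, the agent who forms expectations can guarantee expected regret of order $\sqrt T$. The agent who abstains cannot guarantee less than order $T$. This answers q2.

\section{Closing Remarks}\label{sec:closing}

It may look like a defect of the analysis in \cite{BLP} that a failure counts only when success was expected, since the agent's own attitude then selects her evidence. Our results show that this selection can be put to use. Applied to both the purpose and its negation, it lets plain counts take over the role that importance weighting plays in the standard algorithms. The conjectural element that von Wright found in judgments of instrumental goodness thus has a justification that does not depend on the conjectures being true. In case (iii) of Definition~\ref{def:balanced}, the agent even draws her expectation by lot.

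Two limits should be kept in mind. Our rules use the difference of two failure tallies, so they vindicate the tallies of \cite{BLP} and not the success ratio formed from them. Also, Theorem~\ref{thm:main} bounds the expected regret against each fixed action. Our only bound against the action that turns out best on the realised history is Theorem~\ref{thm:hume}, which has a parameter and a logarithmic factor.

Several questions remain. One is the best rate for an agent who may expect success or abstain, but never expects failure. Another concerns tallies restricted to a past interval of fixed length, in the spirit of the interval-based judgments of \cite{BLP}. A third is whether the same guarantees hold when the available actions vary from moment to moment, as general $\tlae$-models allow.

\end{document}
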